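\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{On Sharp Tolerances in the Stone--Weierstrass Test\\ for Uniform Ensemble Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

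\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the invariance hypothesis in a theorem of Miao, Cheng, and Li can be weakened. For one-parameter linear ensembles whose drift $A$ is diagonalizable and in real Jordan form, their theorem derives uniform ensemble controllability from a rank condition, provided that the reachable set is invariant under $A^*$. We measure the failure of invariance on the closed reachable set. For every compact set $\Sigma\subset\C$ symmetric about the real axis, the least number of dimensions by which invariance fails in a counterexample with spectrum in $\Sigma$ is the least order of a real quadrature surface with boundary in $\Sigma$. If there is no such surface, any finite number of dimensions is allowed. When $\Sigma$ is a symmetric Jordan curve, we find the exact error that can be tolerated after discarding $k$ dimensions, in the uniform norm of the eigencoordinates. It is the distance on $\Sigma$ from $\bar z$ to the functions meromorphic inside $\Sigma$ with at most $k$ poles. The squares of these tolerances sum to the enclosed area divided by $\pi$, and one planar two-input ensemble attains them all. For nowhere dense $\Sigma$ with finitely many holes, the tolerance for $k=0$ is at least the smallest inradius of a hole.
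\end{abstract}

\section{Introduction}

An ensemble system is a parameterized family of control systems that share one input. Such families arise when a population, for example of spins or neurons, is too large for its members to be addressed separately. The family has the property of uniform ensemble controllability (UEC) if a common input can bring all members uniformly close to any continuous target profile. For linear ensembles this is a density problem in a Banach space \cite{Triggiani}, and much effort has gone into reducing it to finite-dimensional tests.

Li, Zhang, and Tie \cite{LZT} developed such tests for real spectra by means of separating points; see also \cite{ZL}. For complex spectra, Sch\"onlein and Helmke \cite{SH} and Dirr and Sch\"onlein \cite{DS} obtained sufficient conditions from polynomial approximation on sets that do not separate the plane, and Sch\"onlein and Wirth \cite{SW} recently studied feedback that produces UEC. On the negative side, Chen \cite{Chen} ruled out UEC for real-analytic ensembles over multi-dimensional parameter domains.

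Our starting point is the theorem of Miao, Cheng, and Li \cite{MCL}, which allows complex eigenvalues and overlapping spectra. It states that a rank condition on finite subensembles is equivalent to UEC, provided that the reachable set $\cL$ satisfies $A^*\cL\subset\cL$, where $A$ is the drift. This hypothesis makes the Stone--Weierstrass theorem for modules applicable. It is also very rigid: together with the rank condition, it confines the spectrum to an algebraic curve (Example~\ref{ex:monic}). An example in \cite{MCL} shows that the proof breaks down without the hypothesis, but that example violates the rank condition. It therefore leaves open how much invariance the conclusion needs.

We consider two relaxations. Invariance may fail in finitely many dimensions, and it may hold only up to an error. Theorem~\ref{thm:rank} gives the exact number of dimensions that can be allowed, for every prescribed spectral set. Theorem~\ref{thm:jordan} gives the exact trade-off between dimensions and error when the spectral set is a symmetric Jordan curve, or a Jordan curve in the upper half-plane together with its mirror image. When no dimension is discarded, the critical error is the analytic content of the domain bounded by the curve, a quantity known from the isoperimetric inequality \cite{GK,ABKT}. Theorem~\ref{thm:holes} gives bounds for nowhere dense spectral sets with finitely many holes. To our knowledge, neither relaxation has been studied for ensembles before.

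Several ideas come from operator theory. The link between subnormal operators with finite-rank self-commutator and quadrature domains is due to Xia \cite{Xia}, McCarthy and Yang \cite{MY}, and Yakubovich \cite{Yak}. Proposition~\ref{prop:structure} is a version of that link for the uniform norm and with a real symmetry, and its proof begins with Xia's computation. The use of the Borsuk--Ulam theorem to produce Blaschke products follows Fisher and Micchelli \cite{FM}. The contributions here are the resulting lower bounds for ensembles and the construction of ensembles over a real interval that attain them.

Section~\ref{sec:prelim} fixes the setting and recalls the result of \cite{MCL}. Section~\ref{sec:main} contains the construction, the three theorems, and examples. The proof of Proposition~\ref{prop:structure} is in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[1:n]=\{1,\dots,n\}$ and $\N=\{0,1,\dots\}$. The open unit disc is $\D$, its boundary is $\T$, and $\cl$ denotes closure. A subset of $\C$ is \emph{symmetric} if it is invariant under conjugation. The \emph{holes} of a compact set are the bounded components of its complement. For a compact Hausdorff space $Y$, the space $C(Y)$ of complex continuous functions carries the supremum norm, and measures carry the total variation norm.

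In this paper an \emph{R-ensemble} is a system
\begin{equation}\label{eq:sys}
\begin{gathered}
\frac{d}{dt}X(t,\beta)=A(\beta)X(t,\beta)+B(\beta)u(t),\qquad \beta\in K,\\
A=\diag\{\lambda_1,\dots,\lambda_r,G_1,\dots,G_l\},\qquad
G_j=\begin{bmatrix}\alpha_j&-\omega_j\\ \omega_j&\alpha_j\end{bmatrix}.
\end{gathered}
\end{equation}
Here $K\subset\R$ is compact, $n=r+2l$, the input $u(t)\in\R^m$ is piecewise constant, and $A$ and $B=[b_1,\dots,b_m]$ are real and continuous. As in \cite{MCL}, the \emph{reachable set} is
\[
\cL=\operatorname{span}_{\R}\{A^jb_s: j\in\N,\ s\in[1:m]\}.
\]
The ensemble is UEC if and only if $\cL$ is dense in $C(K,\R^n)$ \cite{Triggiani,DS}.

We use the eigencoordinates $x_1,\dots,x_r$ and $x_{r+2j-1}\pm ix_{r+2j}$, $j\in[1:l]$. They identify $C(K,\C^n)$ with $C(Y)$, where $Y=K\times[1:n]$. \emph{All norms of profiles are taken in $C(Y)$.} The matrices $A$ and $A^*=A^{\mathsf T}$ become multiplication by a function $\xi\in C(Y)$ and by $\bar\xi$. The symmetric set $\xi(Y)$ is the \emph{spectrum} of the ensemble.

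Let $\sigma$ be the involution of $Y$ that exchanges the two signs in each block $G_j$, and put
\[
f^\sigma=\overline{f\circ\sigma}.
\]
The real profiles are exactly the functions with $f^\sigma=f$. Conversely, any functions $\xi,b_1,\dots,b_m$ with this symmetry define an R-ensemble. We set
\[
M=\cl(\cL+i\cL)\subset C(Y),
\]
so that UEC means $M=C(Y)$.

The \emph{rank condition} of \cite{MCL} requires, for each $\eta$, that the finitely many members having $\eta$ as an eigenvalue be simultaneously controllable. By the Hautus test, this is equivalent to
\begin{equation}\label{eq:RC}
\text{for each }\eta,\text{ the rows }(b_1(y),\dots,b_m(y)),\ y\in\xi^{-1}(\eta),\text{ are linearly independent.}
\end{equation}
On a finite subset of a fiber of $\xi$, the restriction of $M$ is spanned by $b_1,\dots,b_m$. Hence \eqref{eq:RC} holds whenever $M$ interpolates arbitrary data on finite sets. In particular, it is necessary for UEC. The converse proved in \cite{MCL} is the following, which we state for the closed reachable set.

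\begin{lemma}[Miao, Cheng, and Li]\label{lem:MCL}
If \eqref{eq:RC} holds and $\bar\xi M\subset M$, then $M=C(Y)$.
\end{lemma}

\begin{proof}
By the Stone--Weierstrass theorem, $\varphi(\xi)M\subset M$ for every continuous $\varphi$. Let $f\in C(Y)$ and $\epsilon>0$. For each $\eta\in\xi(Y)$, some linear combination $g_\eta$ of the $b_s$ equals $f$ on $\xi^{-1}(\eta)$. By compactness, $|f-g_\eta|<\epsilon$ over a neighborhood of $\eta$. A finite partition of unity $\{\varphi_\eta\}$ subordinate to these neighborhoods gives $\sum\varphi_\eta(\xi)g_\eta\in M$ within $\epsilon$ of $f$.
\end{proof}

A \emph{bordered surface} $R$ is a compact bordered Riemann surface, possibly disconnected, each component of which has nonempty boundary. We denote by $\cA(R)$ the algebra of continuous functions on $R$ that are holomorphic in the interior. It interpolates arbitrary data on finite sets. A \emph{meromorphic function on $R$} is understood to have finitely many poles, all interior, and to be continuous up to $\partial R$. Poles are counted with multiplicity. A closed Jordan domain is a bordered surface through its Riemann map.

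We use four classical facts.
\begin{itemize}
\item[(F1)] (Mergelyan and Runge \cite[Ch.~II]{Gamelin}.) Let $E\subset\C$ be compact with finitely many holes, and choose a point in each hole. A function continuous on $E$ and holomorphic in its interior is a uniform limit of rational functions whose finite poles are among the chosen points.
\item[(F2)] (Bishop \cite{Bishop}.) Let $E$ be a compact subset of an open Riemann surface, and suppose that its complement has no relatively compact component. A function continuous on $E$ and holomorphic in its interior is a uniform limit of functions holomorphic on the whole surface.
\item[(F3)] (Duality \cite[Ch.~IV]{Garnett}.) The distances from $f\in C(\T)$ to $\cA(\cl\D)$ and to $H^\infty$ both equal $\sup|\int fh\,\frac{d\theta}{2\pi}|$, taken over polynomials $h$ with $h(0)=0$ and $\|h\|_1:=\int|h|\frac{d\theta}{2\pi}\le1$.
\item[(F4)] (Ahlfors \cite{Ahlfors}.) Every bordered surface has a holomorphic map $\chi$ to the Riemann sphere that sends the interior into the open upper half-plane and restricts to a covering of $\R\cup\{\infty\}$ on each boundary circle. We call such a map a \emph{half-plane map}.
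\end{itemize}

\section{UEC of R-Ensembles with Almost Invariant Reachable Sets}\label{sec:main}

We first define the quantities that measure the failure of invariance. We then construct counterexamples and prove the matching lower bounds.

\begin{definition}[Defect]
For a closed subspace $M\subset C(Y)$ with $\xi M\subset M$, the \emph{defect operator} is
\[
\Gamma:M\to C(Y)/M,\qquad \Gamma f=\bar\xi f+M.
\]
For $k\in\N$, let $\delta_k$ be the infimum of $\|\Gamma|_V\|$ over closed subspaces $V\subset M$ of codimension at most $k$.
\end{definition}

These are the Gelfand numbers of $\Gamma$. For an ensemble, $\delta_0$ is the least $\epsilon$ such that $\dist(A^*f,M)\le\epsilon\|f\|$ for all $f\in\cL+i\cL$. If $A^*\cL\subset\cL+F$ with $\dim F\le k$, then $\rank\Gamma\le k$ and $\delta_k=0$. The hypothesis of \cite{MCL} is the case $F=0$. Every UEC ensemble has $\Gamma=0$.

\begin{definition}[Tolerance]
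An R-ensemble is \emph{exceptional} if it satisfies \eqref{eq:RC} but is not UEC. For a symmetric compact set $\Sigma$, the \emph{tolerance} $\tau_k(\Sigma)$ is the infimum of $\delta_k$ over all exceptional ensembles with spectrum contained in $\Sigma$. Here $K$, $n$, and $m$ are arbitrary, and $\inf\emptyset=\infty$.
\end{definition}

Thus $\tau_k(\Sigma)$ is the largest constant for which $\delta_k<\tau_k(\Sigma)$ can replace the hypothesis of \cite{MCL} on $\Sigma$. By Lemma~\ref{lem:MCL}, exceptional ensembles have $\Gamma\ne0$.

\begin{definition}[Real Quadrature Surface]
A \emph{real quadrature surface} consists of a bordered surface $R$, an antiholomorphic involution $\sigma$ of $R$, and a function $z\in\cA(R)$ with the following properties: $z^\sigma=z$, the function $z$ is nonconstant on each component, and $\bar z$ agrees on $\partial R$ with a meromorphic function $w$ on $R$. Its \emph{order} is the number of poles of $w$. We denote by $N(\Sigma)$ the least order of such a surface with $z(\partial R)\subset\Sigma$, and put $N(\Sigma)=\infty$ if there is none.
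\end{definition}

This is the many-sheeted version of a quadrature domain \cite{AS,Gustafsson,Yak}, with a symmetry added. For example, a real rational function of degree $d\ge1$ with no poles in $\cl\D$ makes $\cl\D$ a real quadrature surface of order $d$. On every component $w$ has a pole, since otherwise the harmonic function $w-\bar z$ would vanish there and $z$ would be constant. So $N(\Sigma)\ge1$.

The next proposition supplies all of our counterexamples. To obtain an ensemble over an interval we must cut $\partial R$, and the rank condition then forces the inputs to jump across each cut. We introduce the jumps without increasing the approximation error of $\bar z$, using the entire function
\begin{equation}\label{eq:psi}
\psi(s)=\frac2\pi\int_0^s\Bigl(\frac{\sin v}{v}\Bigr)^2dv .
\end{equation}
It is odd and maps $\R$ increasingly onto $(-1,1)$. Since $|\sin v/v|\le e^{|\operatorname{Im}v|}$, we have $|\psi(s)|\le|s|e^{2|\operatorname{Im}s|}$. Put
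\[
a(s)=e^{2is}/(s+i)^2 .
\]
Then $a$ has no zeros in the closed upper half-plane, and both $a$ and $a\psi$ are holomorphic there and tend to $0$ at infinity.

\begin{proposition}\label{prop:construction}
Let $R$ be a bordered surface with an antiholomorphic involution $\sigma$. Let $z,h_1,\dots,h_p\in\cA(R)$ be fixed by $f\mapsto f^\sigma$, and suppose that $\sum_j\C[z]h_j$ is dense in $\cA(R)$. Then there is an exceptional ensemble on $K=[-1,1]$ with spectrum $z(\partial R)$ and the following property. For every meromorphic $g$ on $R$ with at most $k$ poles, there is a closed subspace $V\subset M$ of codimension at most $k$ with
\begin{equation}\label{eq:upper}
\|\Gamma|_V\|\le\max_{\partial R}|\bar z-g|.
\end{equation}
\end{proposition}

\begin{proof}
(Construction): The involution $\sigma$ reverses the orientation of $\partial R$, so it has finitely many fixed points there. By (F4) and an automorphism of the half-plane, any boundary point is a pole of some half-plane map. If $\chi$ is a half-plane map, so is $-\chi^\sigma$. Choose a finite nonempty family $\mathcal F$ of half-plane maps, closed under $\chi\mapsto-\chi^\sigma$, such that the set $\Pi$ of all their poles contains the fixed points of $\sigma$ on $\partial R$. The set $\Pi$ is finite and $\sigma$-invariant, and it meets every boundary circle.

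Cut $\partial R$ at $\Pi$. The result is a finite disjoint union $Y$ of closed arcs, with a map $\pi:Y\to\partial R$ that is two-to-one over $\Pi$ and one-to-one elsewhere. The involution lifts to $Y$. It maps no arc to itself, since such an arc would be reversed and would have an interior fixed point. The arcs are therefore exchanged in pairs, and we may identify $Y$ with $[-1,1]\times[1:2l]$ as in Section~\ref{sec:prelim}. Through $\pi$ we regard $\cA(R)$ as a closed subalgebra of $C(Y)$, and we take $\xi=z$.

For $\chi\in\mathcal F$, the function $\psi(\chi)$ extends continuously to $Y$. It takes the values $1$ and $-1$ at the two points over each pole of $\chi$. Since $\psi(\chi)^\sigma=-\psi(-\chi^\sigma)$, the span of the functions $h_j$ and $h_j\psi(\chi)$ is invariant under $f\mapsto f^\sigma$. It thus has a basis of real profiles, which we take as the columns of $B$. Then
\[
M=\cl\Bigl(\cA(R)+\sum_{\chi\in\mathcal F}\cA(R)\psi(\chi)\Bigr),
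\]
and $M$ is an $\cA(R)$-module.

(Rank condition): Let $E\subset Y$ be finite and $y\in E$. Choose $u\in\cA(R)$ equal to $1$ at $\pi(y)$ and to $0$ on the rest of $\pi(E)$. If $\pi(y)$ is a pole of some $\chi\in\mathcal F$, multiply $u$ by whichever of $(1\pm\psi(\chi))/2$ equals $1$ at $y$. We obtain an element of $M$ equal to $1$ at $y$ and to $0$ on the rest of $E$. Hence \eqref{eq:RC} holds.

(Failure of UEC): Both $a(\chi)$ and $a(\chi)\psi(\chi)$ belong to $\cA(R)$. So $a_0=\prod_{\chi\in\mathcal F}a(\chi)$ satisfies $a_0M\subset\cA(R)$, and $a_0$ vanishes only on $\Pi$. Suppose that $f\in M$ vanishes on a subarc of each arc of $Y$. Then $a_0f\in\cA(R)$ vanishes on a boundary arc of each component of $R$, so $f=0$. Thus $M\ne C(Y)$.

(Estimate): Let $J\subset\cA(R)$ be the ideal of functions that vanish at each pole of $g$ to at least the order of the pole. Its codimension is at most $k$. Let $V$ be the closed span of $JM$. Since $gJ\subset\cA(R)$, we have $gV\subset M$, and \eqref{eq:upper} follows.

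It remains to bound the codimension of $V$. The function $a(\chi)$ has no interior zeros. Multiplication by it is therefore injective on the finite-dimensional space $\cA(R)/J$, and hence surjective. Choose $c\in\cA(R)$ with $1-ca(\chi)\in J$. Then
\[
\psi(\chi)=c\,a(\chi)\psi(\chi)+(1-ca(\chi))\psi(\chi)\in\cA(R)+V.
\]
So the $\cA(R)$-module $\cA(R)+V$ is dense in $M$. Since $J\subset V$, the closed space $V$ has codimension at most $k$ in $\cA(R)+V$. The latter is therefore closed and equals $M$.
\end{proof}

The lower bounds rest on the next two statements. In both, $Y$ is any compact Hausdorff space.

\begin{proposition}\label{prop:structure}
Let $\sigma$ be a continuous involution of $Y$, and let $\xi\in C(Y)$ satisfy $\xi^\sigma=\xi$. Let $M\subset C(Y)$ be a closed subspace invariant under multiplication by $\xi$ and under $f\mapsto f^\sigma$. If $1\le\rank\Gamma\le k<\infty$, then $N(\xi(Y))\le k$.
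\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{lemma}\label{lem:extremal}
Let $M\subset C(Y)$ be a closed subspace, and let $v\in C(Y)$ be zero-free with $vM\subsetneq M$. Then there are a measure $\mu$ of norm one that annihilates $vM$ and functions $f_j\in M$ with $\|f_j\|\le1$ such that $f_j\mu\to|\mu|$ in norm.
\end{lemma}

\begin{proof}
The subspace $vM$ is closed, so some functional of norm one on $M$ annihilates it. Extend this functional to a measure $\mu$ of norm one, and choose $f_j$ in the unit ball of $M$ with $\int f_j\,d\mu\to1$. Write $\mu=u|\mu|$ with $|u|=1$. Then
\[
\int|f_ju-1|^2\,d|\mu|\le2-2\operatorname{Re}\int f_j\,d\mu\to0.\qedhere
\]
\end{proof}

We can now determine the number of dimensions by which invariance may fail.

\begin{theorem}\label{thm:rank}
Let $\Sigma\subset\C$ be compact and symmetric.
\begin{itemize}
\item[(a)] An R-ensemble \eqref{eq:sys} with spectrum in $\Sigma$ is UEC if and only if it satisfies \eqref{eq:RC} and $\rank\Gamma<N(\Sigma)$. When $N(\Sigma)=\infty$, the inequality means that the rank is finite.
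\item[(b)] If $N(\Sigma)<\infty$, there is an exceptional ensemble on $[-1,1]$ with spectrum in $\Sigma$ and $\rank\Gamma=N(\Sigma)$. It also satisfies $\dim\bigl((\cL+A^*\cL)/\cL\bigr)<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(Necessity): UEC implies \eqref{eq:RC} and $\Gamma=0$.

(Sufficiency): Since $N(\Sigma)\le N(\xi(Y))$, Proposition~\ref{prop:structure} gives $\Gamma=0$. Now apply Lemma~\ref{lem:MCL}.

(Sharpness): Take a real quadrature surface of order $N(\Sigma)$ with $z(\partial R)\subset\Sigma$. Since $w=\bar z$ on $\partial R$, both $z$ and $w$ extend by reflection to meromorphic functions on the Schottky double $W$ of $R$. The involution $\sigma$ extends as well. Each component of $W\setminus R$ contains a pole of $z$, because $z$ is nonconstant on each component.

Let $\mathcal O$ be the ring of meromorphic functions on $W$ that are holomorphic on $W'=W\setminus z^{-1}(\infty)$. It is the coordinate ring of the smooth affine curve $W'$, and a finitely generated $\C[z]$-module. Replacing each generator $h$ by $h+h^\sigma$ and $i(h-h^\sigma)$, we get generators fixed by $f\mapsto f^\sigma$. By (F2), the holomorphic functions on $W'$ are dense in $\cA(R)$. By Cartan's Theorem B, each of them extends to an entire function on an affine space containing $W'$, and so is a locally uniform limit of elements of $\mathcal O$. Hence $\mathcal O$ is dense in $\cA(R)$.

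Proposition~\ref{prop:construction}, with $g=w$, yields an exceptional ensemble with $\rank\Gamma\le N(\Sigma)$. Equality follows from (a). Finally, $\cL+i\cL$ is an $\mathcal O$-module, and $q(z)w\in\mathcal O$ for some nonzero real polynomial $q$. So $A^*$ maps $q(A)\cL$, which has finite codimension in $\cL$, into $\cL$.
\end{proof}

We turn to approximate invariance. For a bounded Jordan domain $\Omega$, put
\[
\rho_k(\Omega)=\inf\Bigl\{\max_{\partial\Omega}|\bar z-g| : g\text{ is meromorphic on }\cl\Omega\text{ with at most }k\text{ poles}\Bigr\}.
\]
The number $\rho_0(\Omega)$ is the \emph{analytic content} of $\Omega$. For a rectifiable boundary, the inequalities of Khavinson and Alexander (see \cite{GK,ABKT}) read
\[
\frac{2\operatorname{Area}(\Omega)}{\operatorname{Length}(\partial\Omega)}\le\rho_0(\Omega)\le\sqrt{\frac{\operatorname{Area}(\Omega)}{\pi}} .
\]

\begin{theorem}\label{thm:jordan}
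Let $\Omega$ be a bounded Jordan domain that either is symmetric, in which case put $\kappa=1$, or has closure in the open upper half-plane, in which case put $\kappa=2$. Let $\Sigma$ be the union of $\partial\Omega$ and its mirror image. Then
\[
\tau_k(\Sigma)=\rho_{\lfloor k/\kappa\rfloor}(\Omega)\qquad\text{for all }k\in\N,
\]
and a single exceptional ensemble on $[-1,1]$ attains all these values. Moreover, every R-ensemble with spectrum in $\Sigma$ has either $\delta_0=0$ or $\delta_0=\rho_0(\Omega)$.
\end{theorem}

\begin{proof}
(Lower bound, $\kappa=1$): We show that $\Gamma\ne0$ implies $\delta_k\ge\rho_k(\Omega)$. Let $\phi:\cl\D\to\cl\Omega$ be a Riemann map, and put $\zeta=\phi^{-1}\circ\xi$, so that $|\zeta|=1$. By (F1), $\phi^{-1}$ is a uniform limit of polynomials, so $\zeta M\subset M$. If $\zeta M=M$, then $M$ is invariant under $\bar\zeta$, hence under all continuous functions of $\zeta$, and $\Gamma=0$. Therefore $\zeta M\subsetneq M$.

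Take $\mu$ and $f_j$ from Lemma~\ref{lem:extremal} with $v=\zeta$. For $s\ge1$,
\[
\int\zeta^s\,d|\mu|=\lim_j\int\zeta^sf_j\,d\mu=0 .
\]
So the image of the probability measure $|\mu|$ under $\zeta$ is $d\theta/2\pi$. If $h$ is a polynomial with $h(0)=0$, then $h(\zeta)\mu$ annihilates $M$ and has norm $\|h\|_1$. Consequently,
\begin{equation}\label{eq:test}
\Bigl|\int\bar\xi f\,h(\zeta)\,d\mu\Bigr|\le\|\Gamma f\|\,\|h\|_1\qquad(f\in M).
\end{equation}

Let $V\subset M$ be closed and of codimension at most $k$. For a polynomial $p$ of degree at most $k$ and an integer $j\ge1$, let $O_j(p)$ be the outer function that is positive at $0$ and satisfies
\[
|O_j(p)|^2=|p|^2+j^{-2}\quad\text{on }\T.
\]
By the Fej\'er--Riesz theorem, it is a polynomial of degree at most $k$ with no zeros in $\cl\D$. By the integral formula for outer functions, its coefficients depend continuously on $p$. Hence $p\mapsto g_{j,p}=p/O_j(p)$ is an odd continuous map into the unit ball of $\cA(\cl\D)$.

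The polynomials $p$ with unit coefficient vector form a sphere of dimension $2k+1$, and $M/V$ has real dimension at most $2k$. By the Borsuk--Ulam theorem, there is $p_j$ on this sphere with
\[
g_{j,p_j}(\zeta)f_j\in V .
\]
Pass to a subsequence along which $p_j\to p\ne0$ and $O_j(p_j)\to O$. Then $|O|=|p|$ on $\T$, and $O$ has no zeros in $\D$ by Hurwitz's theorem. So $g=p/O$ is a Blaschke product of degree at most $k$, and $g_{j,p_j}\to g$ boundedly outside a finite subset of $\T$.

Apply \eqref{eq:test} to $f=g_{j,p_j}(\zeta)f_j$, which has norm at most one. Since $f_j\mu\to|\mu|$ in norm, the limit is
\[
\Bigl|\int_{\T}\bar\phi\,g\,h\,\frac{d\theta}{2\pi}\Bigr|\le\|\Gamma|_V\|\,\|h\|_1 .
\]
By (F3), the infimum of $\max_{\T}|\bar\phi-u/g|$ over $u\in\cA(\cl\D)$ is at most $\|\Gamma|_V\|$. Each function $(u/g)\circ\phi^{-1}$ has at most $k$ poles. Hence $\rho_k(\Omega)\le\|\Gamma|_V\|$, as required.

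(Lower bound, $\kappa=2$): Split $Y$ into the parts $Y_+$ and $Y_-$ over the two curves. By (F1), the indicator function of $Y_+$ is a uniform limit of polynomials in $\xi$. So $M=M_+\oplus M_+^\sigma$, where $M_+$ consists of the elements of $M$ that vanish on $Y_-$, and
\[
\|\Gamma(f+\tilde f^\sigma)\|=\max\{\|\Gamma f\|,\|\Gamma\tilde f\|\}\qquad(f,\tilde f\in M_+).
\]
If $\Gamma\ne0$, we can therefore choose $\zeta$, $\mu$, and $f_j$ for $M_+\subset C(Y_+)$ as above. Put $s=\lfloor k/2\rfloor$. The normalized pairs $(p,\tilde p)$ of polynomials of degree at most $s$ form a sphere of dimension $4s+3>2k$. So for each $j$ some such pair satisfies
\[
g_{j,p}(\zeta)f_j+\bigl(g_{j,\tilde p}(\zeta)f_j\bigr)^\sigma\in V .
\]
This function has norm at most one. Along a subsequence the pairs converge, and at least one member has a nonzero limit. The preceding limit argument, applied to that member, gives $\rho_s(\Omega)\le\|\Gamma|_V\|$.

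(Upper bound): If $\kappa=1$, take $R=\cl\Omega$ and $h_1=1$. If $\kappa=2$, let $R$ be the disjoint union of $\cl\Omega$ and its mirror image, let $h_1=1$, and let $h_2$ equal $i$ on one component and $-i$ on the other. In both cases $z$ is the coordinate function and $\sigma$ is conjugation. Proposition~\ref{prop:construction} applies by (F1). For $\kappa=2$, a function $g$ on $\cl\Omega$ extends to $R$ by $g^\sigma$, with the same error and twice as many poles. So \eqref{eq:upper} gives $\delta_k\le\rho_{\lfloor k/\kappa\rfloor}(\Omega)$ for all $k$.

Finally, for any R-ensemble with spectrum in $\Sigma$ and any $g\in\cA(R)$, (F1) gives $g(\xi)M\subset M$. Hence $\delta_0\le\rho_0(\Omega)$, and the lower bound gives equality unless $\Gamma=0$.
\end{proof}

\begin{corollary}\label{cor:area}
In the setting of Theorem~\ref{thm:jordan}, let $\phi(\zeta)=\sum_jc_j\zeta^j$ be a Riemann map of $\D$ onto $\Omega$, and let $s_0\ge s_1\ge\cdots$ be the singular values of the Hankel matrix $(c_{i+j+1})_{i,j\in\N}$. Then $\tau_k(\Sigma)=s_{\lfloor k/\kappa\rfloor}$, and
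\[
\sum_{k=0}^\infty\tau_k(\Sigma)^2=\frac{\kappa\operatorname{Area}(\Omega)}{\pi}.
\]
\end{corollary}

\begin{proof}
By the Adamyan--Arov--Krein theorem \cite{AAK}, $s_k$ is the infimum of $\dist(\bar\phi g,H^\infty)$ over Blaschke products $g$ of degree at most $k$. By (F3), this equals $\rho_k(\Omega)$. Moreover, $\sum_ks_k^2=\sum_jj|c_j|^2=\operatorname{Area}(\Omega)/\pi$.
\end{proof}

For more general spectral sets, we can bound $\tau_0$ and decide which tolerances are positive. The \emph{inradius} of a hole is the radius of the largest open disc in it.

\begin{theorem}\label{thm:holes}
Let $\Sigma$ be a symmetric compact set with empty interior and finitely many holes. Let $\varrho$ be the smallest inradius of a hole, with $\varrho=\infty$ if there are none.
\begin{itemize}
\item[(a)] We have $\tau_0(\Sigma)\ge\varrho$. If some hole of inradius $\varrho$ is a Jordan domain, then also $\tau_0(\Sigma)\le C\varrho$, where $C$ is an absolute constant.
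\item[(b)] For $k\in\N$, we have $\tau_k(\Sigma)>0$ if and only if $k<N(\Sigma)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Consider an exceptional ensemble with spectrum in $\Sigma$. In each hole choose the center $c$ of a largest disc. If $(\xi-c)M=M$ for all these points, then $M$ is invariant under the rational functions of $\xi$ with poles among them, and (F1) gives $\Gamma=0$. So $(\xi-c)M\subsetneq M$ for some $c$. Apply Lemma~\ref{lem:extremal} with $v=\xi-c$. The measure $v\mu$ annihilates $M$, and $|v|\ge\varrho$. Hence
\[
\|\Gamma\|\int|v|\,d|\mu|\ \ge\ \lim_j\Bigl|\int(\bar\xi-\bar c)f_j\,v\,d\mu\Bigr|=\int|v|^2\,d|\mu|\ \ge\ \varrho\int|v|\,d|\mu| .
\]
This proves the lower bound.

Now let $\Omega$ be a Jordan hole of inradius $\varrho$. Apply Proposition~\ref{prop:construction} to the abstract disjoint union of $\cl\Omega$ and its mirror image, with $h_1,h_2$ as in the proof of Theorem~\ref{thm:jordan}. It gives $\tau_0(\Sigma)\le\rho_0(\Omega)$.

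To estimate $\rho_0(\Omega)$, we use Pommerenke's result \cite{Pom} that univalent Bloch functions have bounded mean oscillation, in the following quantitative form. Let $\phi=\sum c_j\zeta^j$ be any Riemann map onto $\Omega$. Koebe's theorem gives $(1-|\zeta|^2)|\phi'(\zeta)|\le4\varrho$, so $\phi(s\D)$ lies in a disc of radius $2\varrho\log\frac{1+s}{1-s}$. Its area is $\pi\sum j|c_j|^2s^{2j}$. Comparing areas and integrating against $2\,ds/s$, we get
\[
\sum_{j\ge1}|c_j|^2\le8\varrho^2\int_0^1\log^2\frac{1+s}{1-s}\,\frac{ds}{s}<\infty .
\]
This holds for every Riemann map onto $\Omega$, so the Garsia norm of $\phi$, and hence its BMO norm, is at most an absolute multiple of $\varrho$. Fefferman's duality theorem \cite[Ch.~VI]{Garnett} and (F3) give $\rho_0(\Omega)\le C\varrho$.

(b) If $k\ge N(\Sigma)$, then $\tau_k(\Sigma)=0$ by Theorem~\ref{thm:rank}(b). Conversely, suppose that $\tau_k(\Sigma)=0$. Choose exceptional ensembles with spectrum in $\Sigma$ and data $Y_j,\xi_j,M_j,\Gamma_j$, together with subspaces $V_j\subset M_j$ of codimension at most $k$, such that $\|\Gamma_j|_{V_j}\|\to0$.

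Fix a free ultrafilter $\mathcal U$. The bounded sequences $(f_j)$ with $f_j\in C(Y_j)$, modulo those with $\lim_{\mathcal U}\|f_j\|=0$, form a commutative unital $C^*$-algebra, which we write as $C(Y)$. The maps $f\mapsto f^\sigma$ induce an antilinear multiplicative involution of $C(Y)$, and hence an involution of $Y$. The class $\xi=[\xi_j]$ has range in $\Sigma$, since $(\xi_j-c)^{-1}$ is uniformly bounded for $c\notin\Sigma$. Let $M$ consist of the classes $[f_j]$ with $f_j\in M_j$. Choosing nearly best approximants shows that $M$ is closed and that
\[
\dist([g_j],M)=\lim_{\mathcal U}\dist(g_j,M_j).
\]
By (a), the defect operator $\Gamma$ of $M$ therefore has norm at least $\varrho>0$.

Given $k+1$ elements $[f_j^0],\dots,[f_j^k]$ of $M$, choose unit vectors $c_j\in\C^{k+1}$ with $\sum_sc_j^sf_j^s\in V_j$. Their limit $c$ along $\mathcal U$ is a unit vector, and $\Gamma\bigl(\sum_sc^s[f_j^s]\bigr)=0$. Thus $1\le\rank\Gamma\le k$, and Proposition~\ref{prop:structure} gives $N(\Sigma)\le k$.
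\end{proof}

We illustrate the theorems with three examples.

\begin{example}[A planar extremal ensemble]
Let $\Omega$ be a symmetric Jordan domain, with Riemann map $\phi$ normalized so that $\phi(\bar\zeta)=\overline{\phi(\zeta)}$. In Proposition~\ref{prop:construction}, take $R=\cl\D$, $z=\phi$, $h_1=1$, and the single half-plane map
\[
\chi(\zeta)=i\,\frac{1+\zeta^2}{1-\zeta^2}.
\]
It satisfies $-\chi^\sigma=\chi$ and $\chi(e^{i\theta})=-\cot\theta$, and its poles are $\pm1$. Define a homeomorphism $\theta:[-1,1]\to[0,\pi]$ by $\beta=\psi(-\cot\theta(\beta))$, with $\psi$ as in \eqref{eq:psi}. The functions $1$ and $i\psi(\chi)$ are the real profiles $(1,0)^{\mathsf T}$ and $(0,\beta)^{\mathsf T}$. We obtain
\[
\frac{d}{dt}X=\begin{bmatrix}\alpha(\beta)&-\omega(\beta)\\ \omega(\beta)&\alpha(\beta)\end{bmatrix}X+\begin{bmatrix}1&0\\0&\beta\end{bmatrix}u,
\qquad \alpha+i\omega=\phi\bigl(e^{i\theta(\beta)}\bigr).
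\]
This ensemble is exceptional, and $\delta_k=\tau_k(\partial\Omega)$ for every $k$. It belongs to the family used in the appendix of \cite{MCL} to distinguish real from complex inputs.

For $\phi(\zeta)=1+\epsilon\zeta$ with $\epsilon>0$, we get $\rank\Gamma=1$ and $\|\Gamma\|=\epsilon$. Thus, if nothing is assumed about the spectrum, the theorem of \cite{MCL} fails under a defect of rank one and arbitrarily small norm. The same case shows that equality can hold in the lower bound of Theorem~\ref{thm:holes}(a).
\end{example}

\begin{example}[A lima\c con]
Let $\Sigma$ be the image of $\T$ under $\zeta+c\zeta^2$, where $0<c<1/2$. Corollary~\ref{cor:area} gives
\[
\tau_0=\frac{\sqrt{1+4c^2}+1}{2},\qquad \tau_1=\frac{\sqrt{1+4c^2}-1}{2},\qquad \tau_k=0\quad(k\ge2).
\]
Hence $N(\Sigma)=2$. On this curve a defect of rank one can be allowed, and a defect of rank two cannot.
\end{example}

\begin{example}[Spectra that allow every finite defect]\label{ex:monic}
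Suppose that $Q(z,\bar z)=0$ on a symmetric compact set $\Sigma$, where $Q(z,w)$ is a polynomial that is monic in $w$. On a real quadrature surface with boundary in $\Sigma$, we would have $Q(z,w)=0$ identically, so $w$ would be bounded. This is impossible, and so $N(\Sigma)=\infty$. The complement of a real algebraic curve is dense and has finitely many components, so Theorem~\ref{thm:holes} applies and every $\tau_k(\Sigma)$ is positive. This class contains the symmetric finite unions of segments and noncircular ellipses.

It also contains the spectrum of every ensemble that the theorem of \cite{MCL} shows to be UEC. Indeed, $A^*\cL\subset\cL$ gives $\bar\xi b=b\,U(\xi)$ for the row $b=(b_1,\dots,b_m)$ and a polynomial matrix $U$. By \eqref{eq:RC}, $b$ never vanishes, so $\det(\bar zI-U(z))=0$ on the spectrum. For every drift to which that theorem applies successfully, its hypothesis can therefore be weakened to invariance up to any finite number $k$ of dimensions and a positive error that depends only on $k$ and the spectrum.
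\end{example}

\section{Conclusion}

For ensembles of the form \eqref{eq:sys} with spectrum in $\Sigma$, the invariance hypothesis of the Stone--Weierstrass test can be weakened to $\rank\Gamma<N(\Sigma)$, and no larger finite rank can be allowed. On the Jordan curves of Theorem~\ref{thm:jordan}, the admissible errors are exactly the Hankel singular values of the Riemann map. These statements are sharp over all ensembles with a given spectral set; we do not claim that they are sharp for each individual drift. The rank threshold does not depend on the norm, whereas the exact tolerances refer to the uniform norm of the eigencoordinates. The exact value of $\tau_k(\Sigma)$ for a general planar graph $\Sigma$ is not determined here.

\appendix
\section{Proof of Proposition~\ref{prop:structure}}\label{app}

Write $\Sigma=\xi(Y)$. The first step is Xia's derivation of the discriminant curve \cite{Xia}. The remaining steps reach the separation property found by Yakubovich \cite{Yak} directly, keeping track of the symmetry and the order.

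\medskip
\emph{Step 1: An algebraic relation.} Choose $f_0\in M$ and a measure $\mu$ annihilating $M$ with $\int\bar\xi f_0\,d\mu\ne0$. Put $\mu_0=|\mu|+\sigma_*|\mu|$. Let $H$ be the closure of $M$ in $L^2(\mu_0)$, let $P$ be the orthogonal projection onto $H$, and define
\[
T:H\to H^\perp,\qquad Tf=(I-P)\bar\xi f .
\]
The conjugate of the bounded density $d\mu/d\mu_0$ lies in $H^\perp$ and is not orthogonal to $\bar\xi f_0$. So $T\ne0$. Also $\bar\xi M$ lies in the sum of $M$ and a space of dimension at most $k$. Hence $d=\rank T$ satisfies $1\le d\le k$.

We have $T^*g=P\xi g$. From $\xi H\subset H$ and $\bar\xi H^\perp\subset H^\perp$ we obtain
\begin{equation}\label{eq:intertwine}
(I-P)\xi Tf=T(\xi f),\qquad P\bar\xi T^*g=T^*(\bar\xi g)\qquad(f\in H,\ g\in H^\perp).
\end{equation}
The map $f\mapsto f^\sigma$ is antiunitary on $L^2(\mu_0)$ and commutes with $P$, $\xi$, and $\bar\xi$. So the range of $T^*$ has a basis $e=(e_1,\dots,e_d)$ fixed by this map. Then $e'=(Te_1,\dots,Te_d)$ is such a basis for the range of $T$. By \eqref{eq:intertwine}, there are $d\times d$ matrices $L_1,L_2,L_3$ with
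\[
\bar\xi e=eL_1+e',\qquad \xi e'=e'L_2+eL_3 .
\]
These matrices are real, because all the functions involved are fixed by $f\mapsto f^\sigma$. Put
\[
Q(z,w)=\det\bigl((wI-L_1)(zI-L_2)-L_3\bigr),\qquad q(z)=\det(zI-L_2).
\]
Eliminating $e'$ shows that $Q(\xi,\bar\xi)=0$ almost everywhere on the set where $e\ne0$. The polynomial $Q$ is real, has degree $d$ in each variable, and has $q(z)$ as the coefficient of $w^d$. The first identity in \eqref{eq:intertwine} and the Cayley--Hamilton theorem give $T(q(\xi)f)=0$ for $f\in H$. That is, $q(\xi)\bar\xi H\subset H$.

\medskip
\emph{Step 2: A scalar measure.} Let $\nu=\xi_*\bigl(e_1\overline{e_1'}\,\mu_0\bigr)$. It is supported on
\[
Z=\{c\in\Sigma: Q(c,\bar c)=0\}.
\]
Since $e_1\in H$ and $e_1'\in H^\perp$, it annihilates every polynomial in $z$ and $q(z)\bar z$. On the other hand, $\int\bar z\,d\nu=\|e_1'\|_{L^2}^2\ne0$. A finitely supported measure that annihilates the polynomials is zero. So the support of $\nu$ is infinite.

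\medskip
\emph{Step 3: A compact surface.} Consider the irreducible components of $\{Q=0\}$ that contain infinitely many points of the form $(c,\bar c)$. There is at least one, by Step 2. Neither coordinate is constant on such a component. Each is preserved by $\iota(z,w)=(\bar w,\bar z)$, since it shares infinitely many points with its image. Their union is preserved by $\sigma(z,w)=(\bar z,\bar w)$, since $Q$ is real.

Let $W$ be the disjoint union of the compact Riemann surfaces of these components. Then $z$ and $w$ are meromorphic on $W$, each of total degree at most $d$, and $\iota$ and $\sigma$ lift to commuting antiholomorphic involutions. Put
\[
W'=W\setminus z^{-1}(\infty),\qquad F=\{x\in W:\ \iota x=x,\ z(x)\in\Sigma\}.
\]
The set $F\subset W'$ is compact with empty interior, and $w=\bar z$ on $F$. For all but finitely many $c\in Z$, the point $(c,\bar c)$ has exactly one preimage in $W$, which must be fixed by $\iota$. Hence $Z\setminus z(F)$ is finite. Choose a nonzero polynomial $q_1$ that vanishes on this set.

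\medskip
\emph{Step 4: Some component of $W\setminus F$ contains no pole of $z$.} The function $v=q(z)w$ satisfies a monic equation over $\C[z]$, so it is holomorphic on $W'$. It takes distinct values at the points $x_1,\dots,x_p$ of a generic fiber of $z$. Let $\Delta$ be the Vandermonde determinant of $v(x_1),\dots,v(x_p)$. For $h$ holomorphic on $W'$, let $\Delta_j$ be the same determinant with the column of $j$th powers replaced by the values of $h$.

The expressions $D=\Delta^2$ and $a_j=\Delta\Delta_j$ do not depend on the ordering of the fiber. They are holomorphic functions of $z$ outside a finite set, and they are locally bounded because $z:W'\to\C$ is proper. Hence they are entire. The function $D$ is not identically zero and does not depend on $h$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
D(z)h=\sum_{j=0}^{p-1}a_j(z)v^j\quad\text{on }W'.
\end{equation}

Suppose that every component of $W\setminus F$ contains a pole of $z$, and let $\varphi\in C(\Sigma)$. By (F2), applied on each component of $W'$, the function $\varphi\circ z$ is a uniform limit on $F$ of functions holomorphic on $W'$. By \eqref{eq:cramer}, $q_1D\varphi$ is then a uniform limit on $Z$ of polynomials in $z$ and $q(z)\bar z$. So $\int q_1D\varphi\,d\nu=0$ for every $\varphi$. Thus $\nu$ is supported on the finitely many zeros of $q_1D$ in $\Sigma$, contrary to Step 2.

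\medskip
\emph{Step 5: The quadrature surface.} Let $U$ be a component of $W\setminus F$ without poles of $z$. Let $W_1$ be the component of $W$ that contains $U$, and let $S$ be the fixed set of $\iota$ in $W_1$. As for any antiholomorphic involution, $S$ is a finite union of disjoint circles, and $W_1\setminus S$ is either connected or the union of two domains, each with boundary $S$.

Since $z$ has a pole in $W_1$, the set $W_1\setminus F$ is disconnected. It contains the dense set $W_1\setminus S$, so the second alternative holds. Moreover $S\subset F$, because a point of $S\setminus F$ would join the two domains. Thus $U$ is one of the two domains, and $R_1=U\cup S$ is a bordered surface. We have $z\in\cA(R_1)$, $z(\partial R_1)\subset\Sigma$, and $w=\bar z$ on $\partial R_1$.

If $\sigma W_1=W_1$, then $\sigma$ permutes the two domains and preserves the set of poles of $z$, so $\sigma R_1=R_1$. Otherwise $\sigma R_1$ lies in another component of $W$. In both cases $R_1\cup\sigma R_1$ is a real quadrature surface whose boundary is mapped by $z$ into $\Sigma$. Its order is at most the degree of $w$ on $W$, which is at most $d\le k$. \qed

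\end{document}
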